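# Limits of Index Policies for Scheduling Identical Deterministic Restless Bandits with Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K\ge3$ identical fluid queues that share a critically loaded, nonidling server, with a smooth strictly convex holding cost $h$ and a setup cost, under the average criterion. Index policies use one continuous increasing index for all queues. An index policy optimal from every state exists for every setup cost if and only if $h'$ is strictly concave, and it is then the marginal productivity index (MPI) policy. For $h(x)=|x|^p$ with $p>2$, we measure cost in excess of the optimum without setups and let the backlog grow. The MPI policy's worst-case ratio to the optimum tends to $(4K-2)/(3K)$. The best asymptotic ratio of an index policy is exactly $(2-2/K)^{1/3}$, where for $K\ge4$ the lower bound assumes an eventually monotone lot size. We also give a discounted example, with three identical indexable projects of stock capacity $n$, in which the MPI policy loses a factor greater than $\frac14\log_2 n$ in total cost.

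**Keywords.** restless bandits, setup costs, index policies, lower bounds, lot scheduling, synchronization

## 1 Introduction

The *restless bandit problem with setup costs* asks how to share a server among projects that evolve whether or not they are served, when each start of work is charged. We consider a very regular instance. There are $K\ge3$ identical projects. Project $k$ has backlog $X_k(t)\in\mathbb R$, negative values representing stock, and receives action $a_k(t)=1$ (work) or $a_k(t)=0$ (rest), with

$$\dot X_k(t)=1-Ka_k(t),\qquad \sum_{k=1}^K a_k(t)=1 .$$

The mean backlog $\bar x$ is therefore constant, as it nearly is during one cycle of a polling system in heavy traffic [1]. Each project incurs holding costs at a strictly convex, continuously differentiable rate $h$, and each setup costs $d>0$. From initial backlogs $x\in\mathbb R^K$, with project 1 set up, the problem is to minimize

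$$J^\pi(x)\triangleq\limsup_{T\to\infty}\frac1T\left[\int_0^T\sum_k h(X_k(t))\,dt+d\cdot\#\{\text{setups in }[0,T]\}\right]\tag{1}$$

over policies $\pi$ that switch finitely often in bounded intervals.

An *index policy* for (1) is given by continuous, strictly increasing functions $\nu(0,\cdot)<\nu(1,\cdot)$ on $\mathbb R$. They are common to all projects, and may depend on $h$, $d$ and $K$ but not on the initial state. The server stays at project $k$ while $\nu(1,X_k)>\max_{j\ne k}\nu(0,X_j)$, and otherwise moves to a project attaining the maximum. We assume that the two ranges overlap, since otherwise the server never moves and the cost is infinite.

Building on Whittle [2], Niño-Mora [3] proposed to use the *marginal productivity index (MPI)* of a project whose state is augmented by its previous action. He announced that, for finite discounted projects, indexability by partial conservation laws (PCLs) survives the addition of setup costs. He later applied the approach to queues with linear costs [4]. The results in [3] concern existence of the index. We ask how far they can be strengthened to guarantees on the policy, either for the MPI or for a better index.

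Banks and Sundaram [5] showed that no index is optimal for all classic bandits with switching costs. Without setups, Whittle's policy can fail to be asymptotically optimal [6], and can be arbitrarily bad [7]. Constant-factor guarantees with switching costs are known for monotone bandits [8] and for a multi-token Markov game [9]. These works do not locate the boundary of index optimality within a model, or determine the best ratio that an index can attain. We obtain three results.

- Theorem 2 characterizes the holding costs for which (1) is solved by an index policy for every $d$: the marginal cost $h'$ must be strictly concave.
- Theorem 3 gives exact large-backlog loss ratios for $h(x)=|x|^p$, $p>2$. They refer to the cost in excess of the optimum without setups. The best index is the MPI computed with setup cost $dK/(2K-2)$. This holds among all index policies for $K=3$, and among those with eventually monotone lot size for $K\ge4$.
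- Theorem 4 returns to the finite discounted setting of [3]. There the MPI policy has no constant guarantee in total cost, even for three identical deterministic projects.

The dynamics are related to the switched flow systems of Chase, Serrano and Ramadge [10], studied further in [11,12]. In Theorem 4 the MPI policy turns out to be their switched arrival system. The loss in Theorem 3 comes from synchronization of the queues. This mechanism, and the use of volume expansion to treat almost every initial state, have a precedent in Mirollo and Strogatz's work on pulse-coupled oscillators [13]. The plan of first identifying the only candidate index, and then refuting it, is that of [5].

## 2 The MPI and the dynamics of index policies

### 2.1 The MPI and the optimal cost

Put $N\triangleq K-1$ and $D\triangleq dN/K$. For $L<H$, let $A(L,H)$ be the area between the graph of $h$ and its chord over $[L,H]$, and let $\sigma$ be the slope of that chord. Then

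$$\partial_HA=\tfrac12(H-L)(h'(H)-\sigma)>0,\qquad \partial_LA=-\tfrac12(H-L)(\sigma-h'(L))<0 .$$

By strict convexity, $A\to\infty$ when one endpoint is fixed and the other tends to infinity. Hence each $m\in\mathbb R$ is the midpoint of exactly one interval $[L^*(m),H^*(m)]$ with $A=D$. By the implicit function theorem, $L^*$ and $H^*$ are $C^1$ with positive derivatives, and by the growth of $A$ they map onto $\mathbb R$. The *lot size* $q^*\triangleq H^*-L^*$ satisfies

$$q^{*\prime}(m)=2\,\frac{2\sigma(m)-h'(L^*)-h'(H^*)}{h'(H^*)-h'(L^*)} .\tag{2}$$

Here the slope $\sigma(m)$ is the mean of $h'$ over the interval, and is strictly increasing in $m$. Thus $q^{*\prime}>0$ if $h'$ is strictly concave on the interval, and $q^{*\prime}<0$ if it is strictly convex there.

Let $\ell_m$ be the affine function extending the chord. Since $h-\ell_m$ is negative inside the interval and positive outside,

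$$e_m(L,H)\triangleq D+\int_L^H(h-\ell_m)\ \ge0,\tag{3}$$

with equality only at $(L,H)=(L^*(m),H^*(m))$.

Consider now one project in isolation. Every bounded trajectory has average work $1/K$. As in the average/bias criterion of [14], work is therefore measured by the time average of

$$\int_0^t\big(a(s)-1/K\big)\,ds=\big(X(0)-X(t)\big)/K .$$

Up to a constant, the *$\nu$-wage problem* is then to minimize the long-run average of setup costs plus $h(X)-\nu X/K$. A *two-threshold policy* starts work at a level $H$ and stops at a level $L<H$.

**Proposition 1.**

*(a) For $\nu=K\sigma(m)$, the thresholds $L^*(m),H^*(m)$ solve the $\nu$-wage problem, and no other pair of thresholds does.*

*(b) The optimal value of (1) is $J^*=K\ell_{\bar x}(\bar x)$.*

*Proof.* The time integral of $h-\ell_m$ is at least $-D$ over any resting run, and at least $-D/N$ over any working run. These bounds add up to $-d$. Hence, on any horizon, a project's setup costs plus its integral of $h-\ell_m$ are at least $-d$. One cycle between thresholds $L$ and $H$ contributes $(K/N)e_m(L,H)$. This proves (a).

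Taking $m=\bar x$ and summing over projects gives $J^\pi\ge K\ell_{\bar x}(\bar x)$. The backlogs $L^*+jq^*/N$, $0\le j\le N$, have mean $\bar x$. From them, serving the projects in turn for $q^*/N$ time units each, largest first, makes every project cycle between $L^*$ and $H^*$. This attains the bound. These backlogs can be reached from $x$, because service times $C-z_k/K$, with $C$ large, produce any displacement $z$ with zero sum. ∎

The MPI is thus given by

$$\nu^*(1,L^*(m))=\nu^*(0,H^*(m))=K\sigma(m),$$

and it defines an index policy in our sense. By part (b), the Lagrangian bound from which it is derived is exact.

### 2.2 Switching dynamics

Fix an index policy. Along its *switching curve* $\nu(1,L)=\nu(0,H)$, both $L$ and $H$ increase strictly, and $m=(L+H)/2$ runs through $\mathbb R$. The policy is determined by its *lot size* $q(m)\triangleq H-L>0$, whose difference quotients lie in $(-2,2)$.

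Given $\bar x$, make the increasing change of variable

$$u=K(m-\bar x)+\tfrac12(N-1)q(m),\qquad Q(u)\triangleq q(m).\tag{4}$$

Then $Q$ is defined on $\mathbb R$, and its difference quotients lie in $(-1,1/N)$. Also, the least $m$ with $u\ge0$ tends to infinity with $\bar x$.

Let $t_1<t_2<\cdots$ be the positive switching times. At $t_n$ the server leaves a backlog $L_n$ for a backlog $H_n$, with midpoint $m_n$ and difference $Q_n$. Let $Y_n\in\mathbb R^N$ list the numbers $X_k(t_n)-t_n$ for the projects resting just before $t_n$. At each switch, the outgoing project takes the place of the incoming one in this list. Put

$$M_n\triangleq\max_jY_{n,j},\qquad w_n\triangleq M_n-\min_jY_{n,j},\qquad u_n\triangleq\sum_j(M_n-Y_{n,j}).$$

**Lemma 1.**

*(a) $Y_{n+1}$ is obtained from $Y_n$ by lowering a largest coordinate by $Q_n=Q(u_n)$. Moreover,*

$$m_n-\bar x=\frac{u_n-\frac12(N-1)Q_n}{K},\qquad u_{n+1}-u_n=Q_n-N(M_n-M_{n+1}).\tag{5}$$

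*Up to translation, every $Y_1$ arises from some initial state with mean $\bar x$.*

*(b) We have $w_n\le\max\{w_1,NQ(0)\}$. The backlogs are bounded, $t_n\to\infty$, and every coordinate is eventually lowered.*

*(c) For every affine function $\ell$,*

$$J^\pi(x)-K\ell(\bar x)=K\limsup_{n\to\infty}\frac{\sum_{j\le n}\big(D+\int_{L_j}^{H_j}(h-\ell)\big)}{\sum_{j\le n}Q_j}.\tag{6}$$

*Proof.* (a) The number $X_k(t)-t$ is constant while project $k$ rests, and the switch replaces $H_n-t_n$ by $L_n-t_n$. The resting backlogs sum to $K\bar x-L_n$. Hence $u_n=NH_n+L_n-K\bar x$, which is (4) at $m=m_n$. Both identities in (5) follow.

Conversely, given $Y$, determine $L$ and $H$ from (4). Translate $Y$ so that its maximum is $H$, put the active project at $L$, and run time backwards slightly.

(b) We have $w_{n+1}\le\max\{w_n,Q_n\}$ and $Q_n\le Q(0)+(N-1)w_n/N$, which gives the bound. So $u_n$, $m_n$ and the backlogs are bounded, and $Q_n$ is bounded away from zero. All coordinates therefore tend to $-\infty$, and $t_n=H_n-M_n\to\infty$.

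(c) Let $F'=\varphi$ be continuous. Between switches, the quantity $\sum_{k\text{ resting}}F(X_k)-F(X_{\rm active})/N$ has derivative $\sum_k\varphi(X_k)$. At $t_j$ it drops by $(K/N)\int_{L_j}^{H_j}\varphi$. As it is bounded,

$$\int_0^{t_n}\sum_k\varphi(X_k)\,dt=\frac KN\sum_{j\le n}\int_{L_j}^{H_j}\varphi+O(1).$$

Apply this to $\varphi=1$ and to $\varphi=h-\ell$, noting that $t_{n+1}-t_n$ is bounded. ∎

## 3 Optimality of index policies

The behavior of the MPI policy depends on the direction in which its lot size varies.

**Theorem 1.** *Fix $h$, $d$ and $\bar x$, and consider the MPI policy.*

*(a) If $Q$ is strictly increasing on $[0,\infty)$, the policy is optimal from every initial state with mean $\bar x$.*

*(b) If $q^{*\prime}(\bar x)<0$, it is strictly suboptimal from Lebesgue-almost every such state.*

*Proof.* Let $z_n\triangleq M_n-Q_n$ be the point at which the coordinate lowered at step $n$ lands.

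(a) By (5), $u_{n+1}-u_n>-N(M_n-M_{n+1})$. The difference quotients of $Q$ on $[0,\infty)$ lie in $(0,1/N)$, so $Q_{n+1}-Q_n\ge-(M_n-M_{n+1})$. This says that $z_{n+1}\le z_n$.

Hence, for large $n$, the coordinates of $Y_n$ are the last $N$ landing points, and $M_{n+N}=M_n-Q_n$. Summing (5) over $N$ steps gives

$$u_{n+N}=u_n+\sum_{j=1}^{N-1}\big(Q(u_{n+j})-Q(u_n)\big).$$

Thus $u_{n+N}$ is a convex combination of $u_n,\dots,u_{n+N-1}$ with all weights positive. The intervals spanned by successive windows of $N$ terms are nested, and their length, unless zero, decreases strictly in $N$ steps. A limit point of the windows keeps its length under $N$ steps of this continuous recurrence, so the limiting length is zero.

Therefore $u_n$ converges, and $Q_n$ converges to some $Q_\infty$. By (5), $M_n-M_{n+1}\to Q_\infty/N$, so

$$u_n=\sum_{j=1}^{N-1}(M_n-M_{n+j})\to\tfrac12(N-1)Q_\infty .$$

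Hence $m_n\to\bar x$ and $e_{\bar x}(L_n,H_n)\to0$. Formula (6) with $\ell=\ell_{\bar x}$ proves optimality.

(b) Write $Q^*=q^*(\bar x)$ and $u^*=(N-1)Q^*/2$. Then $Q$ is $C^1$, $Q(u^*)=Q^*$ and $Q'(u^*)<0$. On $\mathbb R^N$ modulo translations, let $T_j$ be the map that lowers coordinate $j$ by $Q(u)$, where $u=\sum_i(Y_j-Y_i)$. Along each line in the $j$th coordinate direction, it acts as $u\mapsto u-(N-1)Q(u)$. So $T_j$ is a diffeomorphism with Jacobian

$$1-(N-1)Q'(u)\ge1/N .$$

Call step $i$ *near* if $|u_i-u^*|\le\delta$, and *far* otherwise. For small $\delta$, the Jacobian at near steps is at least some $\lambda>1$.

Let $j_i$ be the coordinate lowered at step $i$. Suppose that steps $i,\dots,i+N+1$ are near. By (5), the decrements of $M$ between them are close to $Q^*/N$. If $\delta$ is small enough, then

$$M_{i+N-1}>z_i>M_{i+N+1},$$

which forces $j_{i+N}=j_i$.

Consequently, if at most $\varepsilon n$ of the first $n$ steps are far, the relation $j_{i+N}=j_i$ fails at most $(N+2)\varepsilon n+1$ times in the word $j_1\cdots j_n$. The number of such words is at most $e^{(\eta(\varepsilon)+o(1))n}$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

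Fix $W\ge NQ(0)$. The set $\{w\le W\}$ has finite volume and is forward invariant. Those of its points that have a given word and at most $\varepsilon n$ far steps are mapped injectively into it, with Jacobian at least $\lambda^{(1-\varepsilon)n}N^{-\varepsilon n}$. Summed over words, their volume is

$$O\big(e^{(\eta(\varepsilon)+o(1))n}\lambda^{-(1-\varepsilon)n}N^{\varepsilon n}\big).$$

For small $\varepsilon$ this is summable in $n$. By the Borel–Cantelli lemma, far steps have lower density at least $\varepsilon$ for almost every $Y_1$. The same holds for almost every $x$, because $Y_1$ is obtained from $x$ by one of $K$ affine surjections, according to which project is active just after time zero.

At far steps, $m_n$ lies in a compact set that excludes $\bar x$. So $e_{\bar x}(L_n,H_n)$ is bounded away from zero there, and (6) gives $J^\pi>J^*$. ∎

This leads to the following characterization.

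**Theorem 2.** *For $K\ge3$, the following are equivalent:*

1. *$h'$ is strictly concave.*
2. *For every $d>0$, the MPI policy is optimal from every initial state.*
3. *For every $d>0$, some index policy is optimal from every initial state.*

*Proof.* By (2) and Theorem 1(a), the first statement implies the second, which implies the third.

Assume the third, and fix $d$ and an optimal index policy. For any $\bar x$, (3) and (6) show that a subsequence of $(L_n,H_n)$ tends to $(L^*(\bar x),H^*(\bar x))$. Hence $q(\bar x)=q^*(\bar x)$, and the policy is the MPI policy. By Theorem 1(b), $q^{*\prime}\ge0$ everywhere, for every $d$.

Every interval equals $[L^*(m),H^*(m)]$ for some $m$ and $d$. So, by (2), the mean of $h'$ over any interval is at least the mean of its endpoint values. A continuous function that is not concave lies strictly below its chord inside some interval. Therefore $h'$ is concave.

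Suppose that $h'$ is affine on an interval with midpoint $\bar x$. For small $d$, $Q$ is then constant near $u^*$. Choose the successive gaps of $Y_1$ close to $Q^*/N$, with at least one different from it. The coordinates are lowered in turn by $Q^*$, and $u_n$ is periodic and stays near $u^*$. By (5), $u_n$ and $m_n$ are not constant. Then (3) and (6) contradict optimality. ∎

For example, whatever $d$ is, the MPI policy is always optimal for $h(x)=e^{-x}+x$ and almost never optimal for $h(x)=e^x-x$. For $h(x)=|x|^p$ with $1<p<2$, Theorem 1(a) shows that it is optimal once $\bar x$ is large.

It matters that an index cannot be tuned to $\bar x$. The proof of Theorem 1(a) shows that any index policy with $q$ strictly increasing and $q(\bar x)=q^*(\bar x)$ is optimal at that one mean backlog.

## 4 Exact loss ratios for power costs

Throughout this section $h(x)=|x|^p$ with $p>2$. The parameters $d$ and $K$ are fixed, and $\bar x\to\infty$.

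Without setup costs, the infimum in (1) is $Kh(\bar x)$. Define the *excess costs* and the *worst-case ratio* by

$$R^\pi(x)\triangleq J^\pi(x)-Kh(\bar x),\qquad R^*\triangleq J^*-Kh(\bar x),\qquad \rho^\pi(\bar x)\triangleq\sup_x\frac{R^\pi(x)}{R^*},$$

where $x$ ranges over the states with mean $\bar x$.

Put $c\triangleq h''(\bar x)$, which tends to infinity. Within bounded distance of $\bar x$ we have $h''=(1+o(1))c$. Hence

$$q^*(\bar x)\sim(12D/c)^{1/3}\to0,\qquad R^*\sim\tfrac18Kc\,q^*(\bar x)^2=O(c^{1/3}).$$

Let

$$\theta\triangleq2-\frac2K,\qquad\Lambda(v)\triangleq K\left(\frac Dv+\frac{\theta cv^2}{24}\right).$$

Uniformly in $s>0$,

$$\frac{\Lambda(sq^*(\bar x))}{R^*}=(1+o(1))\,\frac{2/s+\theta s^2}{3}.\tag{7}$$

The last fraction has minimum $\theta^{1/3}$, attained at $s^3=1/\theta$.

### 4.1 Nearly constant lots

We first show that, when lots are nearly constant, the worst case is that the resting backlogs coincide.

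**Lemma 2.** *Suppose that, along a sequence $\bar x\to\infty$, the function $Q$ of an index policy is nonincreasing on $[0,\infty)$, that $Q_0\triangleq Q(0)\to0$, and that $Q(NQ_0)/Q_0\to1$. Then*

$$R^\pi(x)\le(1+o(1))\Lambda(Q_0)$$

*uniformly in $x$. If the initial states are such that $\inf_nw_n=o(Q_0)$, then $R^\pi(x)\sim\Lambda(Q_0)$.*

*Proof.* Put $\eta=1-Q(NQ_0)/Q_0$. Once every coordinate has been lowered, $w_n\le Q_0$. This inequality persists whenever it holds, and it implies $(1-\eta)Q_0\le Q_n\le Q_0$. Take for $\ell$ in (6) the tangent to $h$ at $\bar x$. Then

$$\int_{L_n}^{H_n}(h-\ell)=(1+o(1))\,\frac c2\,Q_n\Big((m_n-\bar x)^2+\frac{Q_n^2}{12}\Big).\tag{8}$$

Measure lengths in units of $Q_0$ from now on. Sort the coordinates of $Y_n$ as $y_1\ge\dots\ge y_N$, extend them by $y_{j+N}=y_j-1$, and set

$$g_j\triangleq y_j-y_{j+1},\qquad U_j\triangleq\sum_{i=1}^{N-1}(y_j-y_{j+i}).\tag{9}$$

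If all lots were $1$, then $u_n,\dots,u_{n+N-1}$ would equal $U_1,\dots,U_N$. The actual values differ from these by $O(\eta)$, because sorting is nonexpansive in the maximum norm.

The vector $(g_1,\dots,g_N)$ lies in the unit simplex, and each $U_j$ is linear in it. At a vertex, the $U_j$ are a permutation of $0,\dots,N-1$. By convexity,

$$\frac1N\sum_{j=1}^N\Big(U_j-\frac{N-1}2\Big)^2\le\frac{N^2-1}{12}=\frac{K(K-2)}{12},$$

with equality at the vertices. By (5), the mean of $(m_n-\bar x)^2+Q_n^2/12$ over $N$ consecutive steps is at most

$$\frac{K-2}{12K}+\frac1{12}+o(1)=\frac\theta{12}+o(1).$$

With (6) and (8), this proves the upper bound.

Now suppose that $w_n\le w$ for some $n$, where $\eta\le w\le(1-\eta)/N$. The next $N$ steps lower each coordinate once, in decreasing order. By (5), $u$ is nondecreasing over these steps, so their lots are nonincreasing. For $i<j$, the difference $y_i-y_j\in[0,w]$ is therefore reduced by an amount in $[0,\eta]$. Hence $w_{n+N}\le w$.

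By induction, every later block of $N$ steps begins within $O(w)$ of a vertex. If $w=o(1)$, the upper bound is thus asymptotically attained. ∎

### 4.2 Synchronization

A slowly decreasing lot size drives almost every configuration into this worst case.

**Lemma 3.** *Consider the recursion of Lemma 1(a) along a sequence $\varepsilon\downarrow0$. Suppose that $Q\le1$ on $[0,\infty)$, that $Q(u)=1-\varepsilon u+o(\varepsilon)$ uniformly on bounded subsets of $[0,\infty)$, and that $Y_1\to Y$. If $Y$ lies outside a fixed countable union of hyperplanes, then $\inf_nw_n\to0$.*

*Proof.* After a bounded number of steps, $w_n\le1$. List the coordinates and all their integer translates as an ordered sequence with $y_j\ge y_{j+1}$ and $y_{j+N}=y_j-1$, and define $g_j,U_j$ by (9). Modulo $1$, a step raises one point by $\varepsilon u+o(\varepsilon)$. After sorting again, each $y_j$ has changed by $O(\varepsilon)$.

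Use the time $s=\varepsilon n/N$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly to a Lipschitz path $y(s)$, which starts from $Y$ modulo $1$.

Suppose that the limiting gaps $g_a$ and $g_b$, with $a<b\le a+N$, are positive at some time. For small $\varepsilon$, no point crosses these gaps near that time. The coordinates of $Y_n$ form a window of $N$ consecutive terms, which advances by one term per step. Whenever it starts at an index congruent to $a+1$, its width is $1-g_a$, so its points are lowered once each, in order, with $u=U_j+O(\varepsilon)$. Summing over these rounds and passing to the limit gives, near that time,

$$\frac d{ds}\sum_{j=a+1}^by_j=\sum_{j=a+1}^bU_j .\tag{10}$$

For almost every $s$, coinciding points have equal derivatives. By (10), each maximal cluster then moves at the mean of its $U_j$. Since $U_j-U_{j+1}=Ng_j-1$, a positive gap $g$ between clusters of sizes $k$ and $k'$ satisfies

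$$\dot g=Ng-\tfrac12(k+k')\le Ng-1 .$$

This is negative for small $g$, so a gap that reaches zero stays there.

Suppose that two gaps $g_a,g_b$, with $a<b<a+N$, are positive forever. Let $S=\sum_{j=a+1}^{a+N}y_j$. For these $j$ we have $U_j=Ny_j-S+j-a-1$, so (10) gives $\dot S=N(N-1)/2$. By (10) again,

$$Z\triangleq\sum_{j=a+1}^b\Big(U_j-\frac{N-1}2\Big)\quad\text{satisfies}\quad\dot Z=NZ .$$

As $Z$ is bounded, $Z(0)=0$. But $Z$ is a nonconstant affine function of $y$, so this confines $Y$ to a countable union of hyperplanes.

For any other $Y$, every limit path has only one positive gap per period after a finite time. At that time, and within $N$ further steps, the window starts just after this gap, so $w_n=o(1)$. As the subsequence was arbitrary, $\inf_nw_n\to0$. ∎

### 4.3 The ratios

For $\kappa>0$, let $\pi_\kappa$ be the MPI policy computed as if the setup cost were $\kappa d$. We can now state the main result.

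**Theorem 3.** *Let $h(x)=|x|^p$ with $p>2$, and let $K\ge3$.*

*(a) We have*

$$\lim_{\bar x\to\infty}\rho^{\pi_\kappa}(\bar x)=\frac{2\kappa^{-1/3}+\theta\kappa^{2/3}}3 .$$

*The ratio $R^{\pi_\kappa}(x)/R^*$ has the same limit from the states $x_k=\bar x+q^*(\bar x)\xi_k$, for $\xi=0$ and for almost every $\xi$ with zero sum. The limit is $(4K-2)/(3K)$ for the MPI policy, and $(2-2/K)^{1/3}$ for $\kappa=K/(2K-2)$.*

*(b) Let $\pi$ be an index policy. If $K\ge4$, assume that its lot size $q(m)$ is monotone for all large $m$. Then*

$$\limsup_{\bar x\to\infty}\rho^\pi(\bar x)\ge(2-2/K)^{1/3}.$$

*Proof.* (a) Let $q$ be the lot size of $\pi_\kappa$. By (2) and the error formula for the trapezoidal rule,

$$q'(m)\sim-\frac{h'''(m)\,q(m)}{3h''(m)}=-\frac{(p-2)\,q(m)}{3m}\qquad(m\to\infty).$$

Thus, for large $\bar x$, $Q$ is decreasing on $[0,\infty)$, and $Q_0\sim\kappa^{1/3}q^*(\bar x)$. In units of $Q_0$, (4) gives $Q(u)=1-\varepsilon u+o(\varepsilon)$ uniformly on bounded sets, with $\varepsilon=(p-2)q(\bar x)/(3K\bar x)$.

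Lemma 2 and (7) give the upper bound. For $\xi=0$ we have $w_1=0$, so the bound is attained. For general $\xi$, pass to a subsequence along which the same project $k_0$ is active just after time zero. In units of $Q_0$, and up to translation, $Y_1\to\kappa^{-1/3}(\xi_k)_{k\ne k_0}$. For almost every $\xi$, Lemma 3 applies for each $k_0$, and Lemma 2 again shows that the bound is attained.

(b) Let $\ell$ be the tangent to $h$ at $\bar x$, and fix $v>0$. At least half of any interval of length at least $v$ lies at distance at least $v/4$ from $\bar x$. Hence

$$\frac1{H-L}\int_L^H(h-\ell)\ge(1-o(1))\frac{cv^2}{64}\qquad\text{if }H-L\ge v.\tag{11}$$

Since $R^*=O(c^{1/3})$, (6) shows that $\rho^\pi\to\infty$ if $\liminf_{m\to\infty}q(m)>0$. We may therefore assume that this lower limit is zero. Write $Q(u)=\hat q(K\bar x+u)$. By (4), the function $\hat q$ does not depend on $\bar x$.

*Eventually monotone lots.* Here $\hat q$ is eventually nonincreasing and tends to zero. For each $\eta>0$ there are arbitrarily large $s$ with

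$$\hat q\big(s+N\hat q(s)\big)\ge(1-\eta)\hat q(s).$$

Otherwise, iterating $s\mapsto s+N\hat q(s)$ would give a convergent sequence along which $\hat q\to0$, although $\hat q$ is continuous and positive. Choose such $s\to\infty$ with $\eta\to0$, and start with all backlogs equal to $\bar x=s/K$. Lemma 2 gives $R^\pi\sim\Lambda(Q_0)$, and (7) proves the claim.

*Arbitrary lots, $K=3$.* Now $Y_n$ has two coordinates, $u_n$ is their distance, and

$$u_{n+1}=|u_n-Q(u_n)| .$$

There are arbitrarily large $s$ with $\hat q(s-\hat q(s))>\hat q(s)$. Indeed, suppose this fails for all $s\ge s_0$. The map $s\mapsto s-\hat q(s)$ is increasing, with difference quotients above $1/2$. Iterating it from any $s\ge s_0$ leads into $[s_0-\hat q(s_0),s_0]$ without increasing $\hat q$. Then $\hat q$ is bounded away from zero on $[s_0,\infty)$, a contradiction.

For such an $s$, set $Q_2=\hat q(s)$ and $Q_1=\hat q(s-Q_2)>Q_2$, and define

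$$u_1=\tfrac12(Q_1-Q_2),\qquad u_2=\tfrac12(Q_1+Q_2),\qquad\bar x=\tfrac13(s-u_2).$$

Then $Q(u_i)=Q_i$, and $u_1,u_2$ form an orbit of period two. By (5),

$$m_1-\bar x=-Q_2/6,\qquad m_2-\bar x=Q_1/6 .$$

As $s\to\infty$, also $s-\hat q(s)\to\infty$. Hence $m_1\to\infty$, and so $\bar x\to\infty$.

If $Q_1\ge1$ along a subsequence, the ratio tends to infinity there by (11), because the first lot has at least half the weight in (6). Otherwise (8) applies. With $v=(Q_1+Q_2)/2$, so that $Q_1Q_2\le v^2$, we have

$$\frac{\sum_{i=1}^2Q_i\big((m_i-\bar x)^2+Q_i^2/12\big)}{Q_1+Q_2}=\frac{v^2}3-\frac29Q_1Q_2\ \ge\ \frac{v^2}9=\frac{\theta v^2}{12}.$$

Thus $R^\pi\ge(1-o(1))\Lambda(v)$ on this orbit, and (7) completes the proof. ∎

For $K=3$, the MPI policy has limiting ratio $10/9$ and the best index policy has $(4/3)^{1/3}$. As $K$ grows, the two constants in (a) tend to $4/3$ and $2^{1/3}$. We do not know whether an oscillating lot size can beat $(2-2/K)^{1/3}$ when $K\ge4$.

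## 5 A finite-state discounted example

We finally turn to the discrete-time setting of [3], with discount factor $\beta$. A project has stock $i\in\{0,\dots,n\}$. Working moves it to $\min\{i+2,n\}$ at no cost. Resting moves it to $\max\{i-1,0\}$, and costs $B\triangleq1/(1-\beta)$ if $i=0$ and nothing otherwise. The setup cost is $1$. The uncontrollable state required in [3] can be added as an isolated absorbing state.

Let $\mathscr F$ consist of the empty set and the active sets $\{0,\dots,j\}$. For $S\in\mathscr F$, the *marginal workload* at $i$ is the extra discounted work from working rather than resting first, when $S$ is followed afterwards. The *marginal cost* is the corresponding saving in cost. A project without setup costs is *PCL$(\mathscr F)$-indexable* [3] if all marginal workloads are positive, and the ratio of marginal cost to marginal workload at $i$, for $S=\{0,\dots,i\}$, is nonincreasing in $i$.

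With setup costs, the state is $(a,i)$, where $a$ is the previous action. The project is *indexable*, with MPI $\nu^*$, if at wage $\nu$ per period of work, working is optimal exactly when $\nu\le\nu^*(a,i)$ and resting exactly when $\nu\ge\nu^*(a,i)$.

**Theorem 4.** *Let $n=2^k$ with $k\ge2$. The project is PCL$(\mathscr F)$-indexable without setup costs, and indexable with them. Start three copies at stocks $0$, $n/2$ and $n/2+1$, with none set up. For all $\beta$ close enough to $1$, the cost of the MPI policy exceeds $k/4$ times the optimal cost.*

*Proof.* *Without setups.* Compare the trajectories that first work and first rest, and then follow $S\in\mathscr F$. Their stocks always differ by at most $3$. Equal actions preserve their weak order. When their later actions differ, the lower one works, and the weak order is reversed. The nonzero differences of actions thus alternate in sign, so the marginal workload is at least $1-\beta$. For $S=\{0,\dots,i\}$, the marginal cost at $i$ is $B$ if $i=0$ and zero otherwise. Both conditions hold.

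*With setups, $\nu\le0$.* Once set up, it is strictly optimal to work forever. From $(0,i)$, starting at time $t$ then costs $\beta^t(1+\nu/(1-\beta))$, plus penalties if $t>i$. For $i\ge1$, the optimal action therefore changes from work to rest at $\nu=-(1-\beta)$. At $(0,0)$ working is strictly optimal, since $B>1$.

*With setups, $\nu>0$.* Resting is strictly optimal at $(0,i)$ for $i\ge1$. Indeed, delaying an initial working run by one period makes it cheaper, and leaves the project set up with no less stock.

From stock $i$, working for $j$ periods and then resting until the stock is zero takes $T(i,j)=j+\min\{i+2j,n\}$ periods. The optimal cost from $(0,0)$ is therefore

$$V(\nu)=\min\Big\{\frac B{1-\beta},\,V_1(\nu)\Big\},\qquad V_1(\nu)=\inf_{j\ge1}\frac{1+\nu(1-\beta^j)/(1-\beta)}{1-\beta^{T(0,j)}}.$$

The affine functions in the infimum have slopes and intercepts at least $1$. So $V_1$ is continuous and strictly increasing, and $\nu/V(\nu)$ increases strictly from $0$ to $\infty$. The index $\nu^*(0,0)$ is the root of $V_1(\nu)=B/(1-\beta)$.

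At $(1,0)$, working is strictly optimal up to that wage, as no setup is due. Beyond it, the cost of resting is constant and the cost of working increases strictly to infinity. Hence $\nu^*(1,0)$ exists and exceeds $\nu^*(0,0)$.

At $(1,i)$ with $i\ge1$, working for exactly $j$ more periods costs $\nu(1-\beta^j)/(1-\beta)+\beta^{T(i,j)}V$. Raising $j$ by one changes this by

$$\beta^j\big[\nu-V\,b(\min\{i+2j,n\})\big],\qquad b(i)\triangleq\beta^i-\beta^{1+\min\{i+2,n\}} .$$

The function $b$ is positive and decreasing. So $\nu^*(1,i)$ exists, and is the root of $\nu/V(\nu)=b(i)$. This proves indexability.

Taking $j=1$ gives $V\le V_1\le(1+\nu)/(1-\beta^3)$. Since $b(1)=\beta(1-\beta^3)$, it follows that $\nu^*(1,1)\le\beta/(1-\beta)<\nu^*(0,0)$. Therefore

$$\nu^*(0,i)<0<\nu^*(1,j)<\nu^*(0,0),\qquad 1\le i,j\le n .$$

*Three projects.* By this ordering, the MPI policy switches exactly when a resting project runs out of stock. Suppose that the stocks at a setup are $\{0,r,n+1-r\}$, with $1\le r\le n/2$. The next setup occurs $r$ periods later, at stocks $\{2r,0,n+1-2r\}$. From our initial state, $r$ runs periodically through $n/2,1,2,\dots,n/4$. The policy pays for $k$ setups every $n-1$ periods.

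Serving the projects in turn for $n/4$ periods each, in increasing order of initial stock, incurs no penalty and pays for one setup every $n/4$ periods. Neither trajectory depends on $\beta$. As $\beta\to1$, the ratio of their discounted costs tends to $kn/(4(n-1))>k/4$. ∎
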